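\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bfl}{\mathbf{l}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
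\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Sharp bounds on the number of random initializations\\
in the training of artificial neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overall error bounds for the training of deep ReLU networks via i.i.d.\ uniform
initializations require a number of initializations which is exponential in the
number of parameters. These bounds take no credit for the gradient steps, and we
determine how many initializations are really needed in this situation. Fix a
number $H\ge3$ of hidden layers, with widths $l_1\ge\dots\ge l_H$ and
$l_2\gtrsim\eps^{-d}$. The number of initializations needed to approximate
Lipschitz functions on $[0,1]^d$ to accuracy $\eps$ is then
$\sqrt{l_1\cdots l_H}\,\exp(\Theta(\eps^{-d}+l_H))$, up to a power of $\ln l_1$.
Thus only the width of the last hidden layer has an exponential price. We also
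obtain matching bounds for networks of constant width and growing depth, and for
one hidden layer in dimension one.
\end{abstract}

\tableofcontents

\section{Introduction}

When a deep neural network (DNN) is fitted to samples of an unknown function, the
resulting error consists of an approximation error, a generalization error, and
an optimization error. Beck, Jentzen, \& Kuckuck \cite{BJK}, Jentzen \& Welti
\cite{JW}, and Jentzen \& Riekert \cite{JR} bound all three. In the procedure of
\cite{JW,JR} one draws $K$ parameter vectors uniformly from a cube, starts an
optimizer from each of them, and keeps the iterate in the cube with the least
empirical risk. The bounds hold for every optimizer, including one that does not
move. What they estimate is therefore the quality of the best of the $K$
initializations.

For hidden layers of widths $l_1,\dots,l_H$, the approximation term in
\cite[Theorem 1.1]{JR} has order $(\min\{2^H,l_1,\dots,l_H\})^{-1/d}$, and the
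optimization term is smaller than one only if
\begin{equation}\label{eq:old}
\ln K\ge H^2(\max\nolimits_i l_i)^2\ln(\max\nolimits_i l_i).
\end{equation}
We ask how far this dependence on the individual widths can be improved. The
question concerns the following quantity.

\begin{definition}[Required number of initializations]\label{def:K}
Let $d\in\N$, $c\in[2,\infty)$, $D=[0,1]^d$, and let $\cF$ be the set of all
$f\colon D\to[0,1]$ with $|f(x)-f(y)|\le c\|x-y\|_1$ for $x,y\in D$. Let
$\bfl=(l_1,\dots,l_H)\in\N^H$, $l_0=d$, $l_{H+1}=1$, and let
$\sigma(t)=\max\{t,0\}$ act componentwise. For $\theta=(W_1,\dots,W_{H+1})$ with
$W_i\in[-c,c]^{l_i\times(l_{i-1}+1)}$ put $a_0(x)=x$ and
\[
a_i=\sigma\bigl(W_i(a_{i-1},1)\bigr)\quad(1\le i\le H),\qquad
\cZ_\theta=W_{H+1}(a_H,1),\qquad
\cN_\theta=\max\{\min\{\cZ_\theta,1\},0\}.
\]
Let $\Theta,\Theta_1,\Theta_2,\dots$ be independent and uniformly distributed on
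the cube of all such $\theta$. For $\eps>0$ we denote by $\cK(\bfl,\eps)$ the
infimum of all $K\in\N$ such that every $f\in\cF$ and every Borel probability
measure $\mu$ on $D$ satisfy
\[
\E\Bigl[\min_{1\le k\le K}\|\cN_{\Theta_k}-f\|_{L^2(\mu)}^2\Bigr]\le\eps^2 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\in\N$, $c\in[2,\infty)$, $H\in\{3,4,\dots\}$. Then there exists
$C\in[1,\infty)$ such that for all $\eps\in(0,1/C]$ and all $\bfl\in\N^H$ with
$l_1\ge l_2\ge\dots\ge l_H$ and $l_2\ge C\eps^{-d}$ it holds that
\begin{equation}\label{eq:main}
\frac{\sqrt{l_1\cdots l_H}}{(\ln l_1)^H}\,
\exp\Bigl(\frac{\eps^{-d}+l_H}{C}\Bigr)
\;\le\;\cK(\bfl,\eps)\;\le\;
\sqrt{l_1\cdots l_H}\,\exp\bigl(C(\eps^{-d}+l_H)\bigr).
\end{equation}
\end{theorem}

The clipped networks, the initialization, and the target class are those of
\cite[Theorem 1.1]{JR}. Up to a constant, the condition on $l_2$ is also imposed
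in \cite[Proposition 4.8]{JR}, but here the depth need not grow as $\eps\to0$.
By \eqref{eq:main}, $\ln\cK(\bfl,\eps)$ has the exact order
$\eps^{-d}+l_H+\ln l_1$. In contrast to \eqref{eq:old}, the required number of
initializations is exponential in the width of the \emph{narrowest} layer, and
each other width enters only through its square root. The other layers can thus
be exponentially wide in $\eps^{-d}$ without changing the order of $\ln\cK$.

Our second result treats two further families of architectures from \cite{JR},
with constants that do not depend on the depth.

\begin{theorem}\label{thm:second}
Let $d\in\N$, $c\in[2,\infty)$. Then there exists $C\in[1,\infty)$ such that for
all $\eps\in(0,1/C]$ and all integers $\ell\ge C\eps^{-d}$ the following hold.
\begin{enumerate}[(i)]
\item If $3\le H\le\ell/\ln\ell$ and $\bfl=(\ell,\dots,\ell)\in\N^H$, then
$\ell/C\le\ln\cK(\bfl,\eps)\le C\ell$.
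\item If $d=H=1$ and $\bfl=(\ell)$, then
$\ell^{1/3}\eps^{-2/3}/C\le\ln\cK(\bfl,\eps)\le C\ell^{1/3}\eps^{-2/3}$.
\end{enumerate}
\end{theorem}

Item (i) includes the logarithmic depth used in \cite{JR}, for which
\eqref{eq:old} asks for $\ln K\gtrsim\ell^2(\ln\ell)^3$. In the situation of item
(ii), \cite[Corollary 6.4]{JR} asks for $\ln K\gtrsim\ell^2\ln\ell$. Item (ii)
also shows that Theorem~\ref{thm:main} needs some restriction on $H$.

All our lower bounds already hold for the expected $L^1$-error under Lebesgue
measure. They limit every estimate which, like those of \cite{JR}, allows the
learning rate zero. They do not limit what a particular optimizer with a nonzero
learning rate can achieve. We also do not determine $\cK(\bfl,\eps)$ for
accuracies below the order $l_2^{-1/d}$.

We next describe the closest later work. Optimal approximation rates for networks
with bounded weights are due to Ou \& B\"olcskei \cite{OB} for $d=1$ and to
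Nagler \cite{Nagler} in general. Together with the parameter counting of
\cite{JW} they give $\ln\cK=O(\eps^{-d})$, but only for networks of the minimal
size for the accuracy $\eps$. Nguyen, Westerhout, \& Arbel \cite{NWA} show that
certain priors on shallow networks of random width give mass
$\exp(-O(\eps^{-d}\ln(1/\eps)))$ to uniform $\eps$-balls. Buzaglo et al.\
\cite{Buzaglo} bound the probability that a random quantized network reproduces a
narrow teacher. They disconnect the superfluous neurons and obtain an exponent
which is linear in the width of every layer. Cheridito, Jentzen, \& Rossmannek
\cite{CJR} prove lower bounds on $K$ which also cover gradient steps, for depths
that are at least exponential in the width. We are not aware of earlier matching
bounds for the dependence on the individual widths.

The three factors in the upper bound of \eqref{eq:main} arise as follows. After
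normalization, the input of a neuron that follows wide layers is a random
function of smoothness $3/2$. We prove that it lies within $O(\eps^{3/2})$ of
$\sqrt\eps f$ with probability $\exp(-O(\eps^{-d}))$, however wide these layers
are. The other neurons of the last hidden layer are all inactive with probability
$\exp(-O(l_H))$. A single small weight can then undo the growth of the
activations, and this accounts for the square root. The first step is a
finite-width, non-Gaussian counterpart of the rescaled Gaussian priors of van der
Vaart \& van Zanten \cite{VZ}, and the second is close in spirit to
\cite{Buzaglo}. The exponent $2/3$ in Theorem~\ref{thm:second} is the small ball
exponent of integrated Brownian motion \cite{KS}.

Section~\ref{sec:basics} collects tools for uniform random vectors.
Section~\ref{sec:rep} shows that random layers represent the target function with
small coefficients. Sections~\ref{sec:upper} and \ref{sec:lower} estimate the
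success probability of one initialization from both sides.
Section~\ref{sec:overall} derives the two theorems and their consequences for the
overall error.

\section{Basics on uniform random weights}\label{sec:basics}

In Subsection~\ref{sub:facts} we recall known facts about the uniform distribution
on a cube. In Subsection~\ref{sub:det} we deduce a small ball estimate for its
linear images. Lemmas~\ref{lem:emp} and \ref{lem:cover} are standard. The passage
from covering numbers to small balls in Lemma~\ref{lem:ball} is familiar from the
Gaussian case (cf.\ Kuelbs \& Li \cite{KL}).

From now on $d$ and $c$ are fixed. Unless stated otherwise, $C\ge1$ denotes a
constant which may change from line to line and depends only on $d$, on $c$, and
on $R$ whenever a number $R\ge1$ occurs in the statement. A hypothesis such as
$n\ge CN$ means that $n/N$ exceeds a sufficiently large constant of this kind. We
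write $|\cdot|$ for the Euclidean norm, $\cN=\cN_\Theta$, $\cZ=\cZ_\Theta$, and
\[
B_0=1,\qquad B_i=\sqrt{l_1\cdots l_i}.
\]

\subsection{Marginals and tilts}\label{sub:facts}

A \emph{uniform vector} $w$ has independent coordinates which are uniformly
distributed on $[-c,c]$. We use the following facts.

\begin{enumerate}[(F1)]
\item The orthogonal projection of $w$ onto a $k$-dimensional subspace has a
density bounded by $(\sqrt2/(2c))^k\le1$ (Ball \cite{Ball}). In particular,
$\P(|w\cdot v|\ge|v|/4)\ge1/2$ and $\E|w\cdot v|\ge|v|/8$ for every $v$.
\item For $k=2$ this density $\varrho$ satisfies
$C^{-1}\one_{\{|y|\le1/C\}}\le\varrho(y)\le Ce^{-|y|/C}$, as does every centered
log-concave density on $\R^2$ with covariance $(c^2/3)I$ (cf.\
\cite[Section 5]{LV}).
\item Under a log-concave density, each closed halfspace containing the mean has
probability at least $1/e$ (\cite[Lemma 5.12]{LV}).
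\item Independent centered random variables satisfy
$\|\sum_i\xi_i\|_{L^p}^2\le(p-1)\sum_i\|\xi_i\|_{L^p}^2$ for $p\ge2$
(\cite[Theorem 2.1]{Rio}).
\end{enumerate}

For $\|v\|_\infty\le c/3$ let $\Q_v$ be the law with density
$\prod_m(1+3v_mw_m/c^2)$ relative to the law of $w$. It is log-concave, has
independent coordinates, and has mean $v$. The relative density has second moment
$\prod_m(1+3v_m^2/c^2)$. Hence the Cauchy--Schwarz inequality gives, for all Borel
sets $A$,
\begin{equation}\label{eq:tilt}
\Q_v(A)^2\le e^{|v|^2}\,\P(w\in A).
\end{equation}

\subsection{Determinants and small balls}\label{sub:det}

Until the end of Section~\ref{sec:upper} we fix $f\in\cF$, an absolutely
continuous probability measure $\mu$ on $D$, and a scale
$\delta\in\{2^{-n}\colon n\in\N\}$. No constant depends on these. Let
$\HH=L^2(\mu)$, with norm $\|\cdot\|$, and let
\[
N=\delta^{-d},\qquad\tau=\delta^{d+3},\qquad r=\sqrt{N\tau}=\delta^{3/2},\qquad
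F=\sqrt\delta\,f .
\]
For a positive semidefinite trace class operator $\Gamma$ on $\HH$ with
eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ put
\[
\Delta(\Gamma)=\prod\nolimits_k(1+\lambda_k/\tau),\qquad
q_\Gamma(y)=\ip{y}{(\Gamma+\tau)^{-1}y}
=\sup_{\phi\ne0}\frac{\ip{\phi}{y}^2}{\ip{\phi}{(\Gamma+\tau)\phi}}.
\]
Since $x/(1+x)\le\ln(1+x)$ for $x\ge0$, we have
$\tr(\Gamma(\Gamma+\tau)^{-1})\le\ln\Delta(\Gamma)$.

\begin{lemma}\label{lem:emp}
Let $y,y_1,\dots,y_n$ be i.i.d.\ bounded random elements of $\HH$ and let
$\Gamma=\E(y\otimes y)$. With probability at least $7/8$, all $\phi\in\HH$ satisfy
\[
\Bigl|\frac1n\sum_{i=1}^n|\ip{\phi}{y_i}|-\E|\ip{\phi}{y}|\Bigr|
\le32\sqrt{\frac{\ln\Delta(\Gamma)}{n}}\;\ip{\phi}{(\Gamma+\tau)\phi}^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
Take the supremum of the left-hand side over $\ip{\phi}{(\Gamma+\tau)\phi}\le1$.
By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, its mean
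is at most $\frac4n\E\|\sum_i\epsilon_i(\Gamma+\tau)^{-1/2}y_i\|$, where the
$\epsilon_i$ are independent random signs. This is at most
$4(\tr(\Gamma(\Gamma+\tau)^{-1})/n)^{1/2}$, and Markov's inequality gives the
claim.
\end{proof}

\begin{lemma}\label{lem:cover}
For $t>0$ the ellipsoid $\{q_\Gamma\le t^2\}$ is covered by at most
$\Delta(\Gamma)^3$ closed balls of radius $2t\sqrt\tau$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $k$ be the number of eigenvalues that are at least $\tau$, so that
$2^k\le\Delta(\Gamma)$, and let $\rho=t\sqrt{2\tau}$. The projection of the
ellipsoid onto the first $k$ eigenvectors has semiaxes
$t\sqrt{\lambda_i+\tau}\ge\rho$. By a comparison of volumes it has a $\rho$-net
with at most
$3^k\prod_{i\le k}(t\sqrt{\lambda_i+\tau}/\rho)\le\Delta(\Gamma)^3$ points. The
complementary projection of each point of the ellipsoid has norm at most $\rho$.
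\end{proof}

\begin{lemma}\label{lem:ball}
Let $T\colon\R^n\to\HH$ be linear with $\ln\Delta(TT^*)\le RN$, and let
$v\in\R^n$ satisfy $|v|^2\le RN$ and $\|v\|_\infty\le c/3$. Then a uniform vector
$w$ satisfies $\P(\|Tw-Tv\|\le Cr)\ge e^{-CN}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Let $\Gamma=TT^*$. The matrix $T^*(\Gamma+\tau)^{-1}T$ has operator norm at most
$1$ and trace at most $RN$. So the mean of $q_\Gamma(Tw)$ under $\Q_v$ is at most
$(1+c^2)RN$, and $\Q_v(q_\Gamma(Tw)\le t^2)\ge9/10$ for $t^2=10(1+c^2)RN$. By
Lemma~\ref{lem:cover}, at most $e^{3RN}$ balls of radius $\rho=2t\sqrt\tau\le Cr$
cover $\{q_\Gamma\le t^2\}$.

Call a ball light if it contains $Tw$ with $\P$-probability less than
$p=e^{-4RN}/100$. By \eqref{eq:tilt}, the $\Q_v$-probability that $Tw$ lies in
some light ball is at most $1/10$. Therefore the set
\[
A=\{z\in\R^n\colon\P(\|Tw-Tz\|\le2\rho)\ge p\}
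\]
satisfies $\Q_v(A)\ge8/10>1-1/e$. It is convex, because convolutions of
log-concave functions are log-concave. If $v\notin A$, then $A$ lies on one side
of a hyperplane through $v$, which contradicts (F3). Hence $v\in A$.
\end{proof}

\section{Representations by random layers}\label{sec:rep}

In this section we study the normalized activations $h_i=B_i^{-1}(a_i,1)$. If
$w_1,\dots,w_l$ are the rows of $W_{i+1}$, where $l=l_{i+1}$, then
\begin{equation}\label{eq:rec}
h_{i+1}=\bigl(l^{-1/2}\sigma(w_1\cdot h_i),\dots,
l^{-1/2}\sigma(w_l\cdot h_i),B_{i+1}^{-1}\bigr).
\end{equation}
Subsection~\ref{sub:reg} introduces a notion of regularity that passes from layer
to layer. Proposition~\ref{prop:first} represents $F$ by the first layer, and
Proposition~\ref{prop:next} transports the representation to later layers.

Partitions that few hyperplanes cross were used in a related approximation problem
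by Matou\v{s}ek \cite{Mat}. The Sobolev order $(d+3)/2$ in
Lemma~\ref{lem:fourier} is well known for ReLU features (cf., e.g., Bach
\cite{Bach} and Liu, Mao, \& Xu \cite{LMX}). Bounds for randomly sampled features,
such as the one in \cite{LMX}, lose a logarithmic factor. We avoid this loss by
accepting a success probability $e^{-CN}$, using a determinant identity from
Derezi\'nski, Liang, \& Mahoney \cite{DLM}.

\subsection{Regular feature maps}\label{sub:reg}

Let $\cS=\{\delta,2\delta,4\delta,\dots,1\}$. Note that
$\sum_{s\in\cS}\delta/s\le2$.

\begin{lemma}\label{lem:part}
For every $s\in\cS$ there are at most $Cs^{-d}$ disjoint connected open subsets of
$D$, called cells, which have diameter at most $Cs$ and cover $\mu$-almost all of
$D$, such that the cells meeting any given hyperplane have total measure at most
$Cs$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:part}]
Let $n=1/s$. By polynomial partitioning \cite[Theorem 1.4]{Guth} there is a
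nonzero polynomial of degree at most $n$ such that every component of the
complement of its zero set has $\mu$-measure at most $Cn^{-d}$. Multiply it by
$\prod_{i=1}^d\prod_{k=0}^n(x_i-k/n)$ to obtain $P$, and take as cells the
components of $\{P\ne0\}$ that lie in $D$. Each lies in a cube of side $s$. The
set where a polynomial of degree at most $Cn$ on $\R^k$, $k\le d$, does not vanish
has at most $Cn^k$ components \cite{Warren}. Applied to $P$ this bounds the number
of cells. Applied to the restriction of $P$ to a hyperplane, it shows that the
hyperplane meets at most $Cn^{d-1}$ cells.
\end{proof}

Fix such cells and a point in each of them, and let $\pi_s(x)$ be the chosen point
in the cell of $x$. Let $\Pi_s$ be the orthogonal projection in $\HH$ onto the
functions that are affine on each cell. It acts componentwise on vector-valued
functions.

\begin{definition}[Regular and good maps]
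For a Lipschitz map $h=(h^1,\dots,h^n)\colon D\to\R^n$ let
\begin{align*}
[h]^2={}&\sup_D|h|^2+\Bigl(\int_D|\nabla h|^{2d}\,dx\Bigr)^{1/d}\\
&+\Bigl(\sum_{s\in\cS}\frac{\delta}{s^4}\int|h-h\circ\pi_s|^3\,d\mu\Bigr)^{2/3}
+\sum_{s\in\cS}\frac{\delta}{s^4}\int|h-\Pi_sh|^2\,d\mu .
\end{align*}
We call $h$ \emph{$R$-regular} if $n\ge2$, $[h]\le R$, and
$\sum_mh^m\ge\sqrt n/R$ on $D$. We call it \emph{$R$-good} if in addition there is
$v\in\R^n$, called a witness, with $|v|^2\le RN$ and $\|v\cdot h-F\|\le Rr$.
\end{definition}

An $R$-regular map satisfies $|h|\ge1/R$ on $D$. The triangle inequalities in
$L^d$ and $L^{3/2}$ show that
\begin{equation}\label{eq:subadd}
[h]^2\le\sum\nolimits_m[h^m]^2 .
\end{equation}

\begin{lemma}\label{lem:logdet}
Every Lipschitz map $h$ satisfies
$\ln\Delta(\sum_mh^m\otimes h^m)\le C(1+[h]^2)N$. Every random Lipschitz function
$u$ with $\E([u]^2)<\infty$ satisfies
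$\ln\Delta(\E(u\otimes u))\le C(1+\E([u]^2))N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:logdet}]
Let $\Gamma$ be the operator in question, and let $t=1+[h]^2$ or $t=1+\E([u]^2)$,
respectively. Then $\tr\Gamma\le t$ and $\tr((I-\Pi_s)\Gamma)\le ts^4/\delta$ for
$s\in\cS$. As $\ln(1+tx)\le t\ln(1+x)$, we may divide $\Gamma$ by $t$ and assume
$t=1$.

The rank of $\Pi_s$ is at most $n_s=n_1s^{-d}$ for an integer $n_1\le C$. Hence
$\sum_{k>n_s}\lambda_k\le s^4/\delta$. This gives
\[
\sum\nolimits_{k>n_\delta}\lambda_k/\tau\le N
\qquad\text{and}\qquad
\lambda_{2n_s}/\tau\le(s/\delta)^{d+4}.
\]
For $2n_1\le k\le n_\delta$ take the smallest $s\in\cS$ with $2n_s\le k$. Then
$(s/\delta)^d\le CN/k$, so $\lambda_k/\tau\le(CN/k)^5$. For $k<2n_1$ the same
bound follows from $\lambda_k\le1$. Finally,
$\sum_{k\le n_\delta}\ln(1+(CN/k)^5)\le CN$.
\end{proof}

\begin{lemma}\label{lem:neuron}
Let $h\colon D\to\R^n$ be $R$-regular, let $w$ be a uniform vector, let
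$u=\sigma(w\cdot h)$, and let $u_1,u_2,\dots$ be independent copies of $u$. Then
\begin{enumerate}[(i)]
\item $\E([u]^2)\le C$,
\item for $k\ge C$ it holds that
$\P(\frac1k\sum_{i\le k}u_i\ge1/C\text{ on }D)\ge7/8$, and
\item for $n\ge C$ it holds that $\P(u=0\text{ on }D)\ge1/C$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:neuron}]
We use Morrey's inequality $\sup_D|g|\le C\|g\|_{W^{1,2d}(D)}$. Since $\sigma$ is
$1$-Lipschitz, pointwise application of (F4) gives
\begin{equation}\label{eq:mom}
\E\|u\|_{W^{1,2d}(D)}^{2d}\le C
\qquad\text{and}\qquad
\E|u-u\circ\pi_s|^3\le C|h-h\circ\pi_s|^3 .
\end{equation}
This bounds the means of the first three terms of $[u]^2$.

For the fourth term fix $s$ and a point $x$ of a cell. Put $z=h(\pi_s(x))$,
$z'=h(x)-z$, $U=w\cdot z$, and $V=w\cdot z'$. The function
$g=\one_{\{w\cdot(h\circ\pi_s)>0\}}\,w\cdot\Pi_sh$ is affine on each cell, and
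\[
|u(x)-g(x)|\le|w\cdot(h-\Pi_sh)(x)|+|V|\one_{\{|U|\le|V|\}} .
\]
Let $\xi$ be the projection of $w$ onto a plane containing $z$ and $z'$. We have
$|V|\le|z'||\xi|$, so the event $|U|\le|V|$ confines the direction of $\xi$ to a
set of angles of measure at most $C|z'|/|z|$. Polar coordinates and (F2) yield
$\E(V^2\one_{\{|U|\le|V|\}})\le C|z'|^3/|z|\le C|z'|^3$. Therefore
\[
\E\|u-\Pi_su\|^2\le C\int|h-\Pi_sh|^2\,d\mu+C\int|h-h\circ\pi_s|^3\,d\mu .
\]
Summation with the weights $\delta/s^4$ proves (i).

By (F1), $\E u(x)=\frac12\E|w\cdot h(x)|\ge1/(16R)$ for all $x$. Apply (F4)
pointwise to $\frac1k\sum_i(u_i-\E u)$ and to its weak derivatives. By
\eqref{eq:mom} and Morrey's inequality, the expected supremum norm of this
function is at most $C/\sqrt k$. This proves (ii).

Under every law $\Q_v$, (F4) and Morrey's inequality bound the mean of
$\sup_D|(w-v)\cdot h|$ by a constant $C_1$ that does not depend on $v$. Take
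$v=-2C_1Rn^{-1/2}(1,\dots,1)$, which is admissible for $n\ge C$. Then
$v\cdot h\le-2C_1$ on $D$, so $\Q_v(w\cdot h\le0\text{ on }D)\ge1/2$. Now
\eqref{eq:tilt} proves (iii).
\end{proof}

\subsection{Representations by the first hidden layer}

The map $h_0(x)=(x,1)$ is $C$-regular. A neuron $u=\sigma(w\cdot h_0)$ with
$w\in[-c,c]^{d+1}$ is affine on each cell that does not meet the set
$\{w\cdot h_0=0\}$, and it is bounded by $Cs$ on the other cells. So
Lemma~\ref{lem:part} gives $\|u-\Pi_su\|^2\le Cs^3$. Together with
\eqref{eq:subadd} we obtain, for all values of the weights,
\begin{equation}\label{eq:firstreg}
[u]\le C\qquad\text{and}\qquad[h_1]\le C .
\end{equation}

\begin{lemma}\label{lem:fourier}
Let $u=\sigma(w\cdot h_0)$ for a uniform vector $w$, and let
$\Sigma=\E(u\otimes u)$. Then $q_\Sigma(F)\le CN$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Let $\phi\in\HH$ and put $\Phi(\xi)=\int e^{-i\xi\cdot x}\phi(x)\,\mu(dx)$ and
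$G_z(b)=\int\sigma(z\cdot x+b)\phi(x)\,\mu(dx)$. Fix
$\chi\in C_c^\infty((-2,2))$ with $\chi=1$ on $[-1,1]$. Since $\sigma''$ is the
Dirac measure, we have for $\|z\|_1\le1$ and $t\in\R$ that
\[
\Phi(tz)=\int G_z(b)\bigl(\chi''(b)+2it\chi'(b)-t^2\chi(b)\bigr)e^{itb}\,db .
\]
Plancherel's theorem gives
$\int_1^\infty|\Phi(tz)|^2t^{-4}\,dt\le C\int_{-2}^2G_z(b)^2\,db$. Integrate over
$\|z\|_1\le1$ and substitute $\xi=tz$. As $c\ge2$, this yields
\[
\int|\Phi(\xi)|^2(1+|\xi|)^{-d-3}\,d\xi\le C\ip{\phi}{\Sigma\phi}.
\]
Extend $f$ to a $C$-Lipschitz function supported in $[-1,2]^d$, and let $g$ be its
convolution with a standard mollifier at scale $\delta$. Then
$\sup|f-g|\le C\delta$. The extension has $W^{1,2}$-norm at most $C$, so
$\int|\hat g(\xi)|^2(1+|\xi|)^{d+3}\,d\xi\le C\delta^{-d-1}$. Fourier inversion
and the Cauchy--Schwarz inequality show that
\[
|\ip{\phi}{f}|\le C\delta^{-(d+1)/2}\ip{\phi}{\Sigma\phi}^{1/2}+C\delta\|\phi\| .
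\]
Hence $\ip{\phi}{F}^2\le CN\ip{\phi}{(\Sigma+\tau)\phi}$.
\end{proof}

\begin{prop}\label{prop:first}
If $l_1\ge CN$, then $h_1$ is $C$-good with probability at least $e^{-CN}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Extend the neurons of the first layer to an infinite i.i.d.\ sequence
$u_1,u_2,\dots$. Let $n=\lfloor l_1/2\rfloor$ and
$S_k=l_1^{-1}\sum_{i\le k}u_i\otimes u_i$, and let $\nu$ be an independent Poisson
variable with mean $n/2$. Then $\bar S=\E S_\nu\ge\Sigma/6$, so
$q_{\bar S}(F)\le CN$ by Lemma~\ref{lem:fourier}.

For every bounded self-adjoint operator $A$ we have
\begin{equation}\label{eq:poisson}
\E\det(I+AS_\nu A)=\det(I+A\bar SA).
\end{equation}
Indeed, put $y_i=Au_i/\sqrt{l_1}$. The determinant on the left is the sum of the
Gram determinants of all subfamilies of $y_1,\dots,y_\nu$. By the Cauchy--Binet
formula, the Gram determinant of $y_1,\dots,y_j$ has mean $j!\,e_j$, where $e_j$
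is the $j$th elementary symmetric function of the eigenvalues of
$\E(y_1\otimes y_1)$. Since $\E\binom\nu j=(n/2)^j/j!$, both sides of
\eqref{eq:poisson} equal $\sum_j(n/2)^je_j$.

Use \eqref{eq:poisson} with $A=\tau^{-1/2}I$ and with
$A=(\tau+F\otimes F)^{-1/2}$. Because
$\Delta(S+F\otimes F)=\Delta(S)(1+q_S(F))$, we get
\[
\E\Delta(S_\nu)=\Delta(\bar S)\qquad\text{and}\qquad
\E\bigl(\Delta(S_\nu)q_{S_\nu}(F)\bigr)=\Delta(\bar S)q_{\bar S}(F).
\]
By Markov's inequality, the event $\cA=\{q_{S_\nu}(F)\le2q_{\bar S}(F)\}$
satisfies $\E(\Delta(S_\nu)\one_\cA)\ge\Delta(\bar S)/2\ge1/2$. On the other hand,
Lemma~\ref{lem:logdet}, \eqref{eq:subadd}, and \eqref{eq:firstreg} give
$\ln\Delta(S_k)\le C_1(1+k/n)N$ with a constant $C_1$. For $n\ge2C_1N$ it follows
that
\[
\E\bigl(\Delta(S_\nu)^2\bigr)
\le\exp\bigl(2C_1N+\tfrac n2(e^{2C_1N/n}-1)\bigr)\le e^{4C_1N}.
\]
Thus $\P(\cA)\ge e^{-4C_1N}/4$ by the Cauchy--Schwarz inequality.

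We have $\P(\nu>n)\le e^{-n/6}$, and $q_{S_k}(F)$ is nonincreasing in $k$. So for
$l_1\ge CN$ the event $q_{S_n}(F)\le CN$ has probability at least $e^{-CN}$. On
this event $h_1$ has a witness, since
\[
q_{S_n}(F)=\min_{v\in\R^n}\Bigl(|v|^2
+\tau^{-1}\bigl\|l_1^{-1/2}\textstyle\sum_{i\le n}v_iu_i-F\bigr\|^2\Bigr).
\]
Finally, apply Lemma~\ref{lem:neuron}(ii) to $u_{n+1},\dots,u_{l_1}$, which are
independent of $S_n$. Together with \eqref{eq:firstreg} it makes $h_1$
$C$-regular with conditional probability at least $7/8$.
\end{proof}

\subsection{Representations by later hidden layers}

The next result rests on the identity $\sigma(t)-\sigma(-t)=t$. It would be far
too costly to pair each neuron with its negative. We pair two halves of the layer
instead, and only one linear combination of their neurons has to match.

\begin{prop}\label{prop:next}
Let $1\le i<H$ and $l=l_{i+1}\ge CN$. Condition on values of the first $i$ layers
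for which $h=h_i$ is $R$-good. Then, with probability at least $e^{-CN}$, the map
$h_{i+1}$ is $C$-good and has a witness $v$ with $\|v\|_\infty^2\le CN/l$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:next}]
Let $Tz=z\cdot h$, let $\Sigma=\E(\sigma(Tw)\otimes\sigma(Tw))$ for a uniform
vector $w$, and let $n=\lfloor l/2\rfloor$. Lemmas~\ref{lem:logdet} and
\ref{lem:neuron} show that $\ln\Delta(\Sigma)\le CN$, and that the same bound holds
for $\E(Tw\otimes Tw)=\frac{c^2}3TT^*$. For a tuple $W=(w_1,\dots,w_n)$ of weight
vectors write $u_m^\pm=\sigma(\pm Tw_m)$. Let $G$ be the set of all $W$ such that
\begin{enumerate}[(a)]
\item $\frac1n\sum_m([u_m^+]^2+[u_m^-]^2)\le C$,
\item $\frac1n\sum_mu_m^+\ge1/C$ on $D$,
\item $\frac1n\sum_m|\ip{\phi}{u_m^-}|\le2\ip{\phi}{(\Sigma+\tau)\phi}^{1/2}$ for
all $\phi\in\HH$, and
\item $\frac1n\sum_m|\ip{\phi}{Tw_m}|\ge\frac1{16}|T^*\phi|-\sqrt\tau\|\phi\|$ for
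all $\phi\in\HH$.
\end{enumerate}
For independent uniform vectors and $l\ge CN$, each condition has probability at
least $7/8$. For (a) and (b) this follows from Lemma~\ref{lem:neuron}. For (c) and
(d) it follows from Lemma~\ref{lem:emp} and the bound
$\E|\ip{\phi}{Tw}|\ge|T^*\phi|/8$ from (F1). So $G$ has probability at least $1/2$.

Let $W\in G$ and $\lambda=16\sqrt{RN}$. The witness of $h$ and (d) give, for all
$\phi\in\HH$,
\[
\ip{\phi}{F}\le\sqrt{RN}\,|T^*\phi|+Rr\|\phi\|
\le\frac\lambda n\sum_{m=1}^n|\ip{\phi}{Tw_m}|+Cr\|\phi\| .
\]
The right-hand side is the support function of the sum of a closed ball of radius
$Cr$ and the compact convex set
$\{\frac1n\sum_mt_mTw_m\colon\|t\|_\infty\le\lambda\}$. By the separation theorem
there is $t(W)\in[-\lambda,\lambda]^n$ with
\[
\Bigl\|\frac1n\sum_{m=1}^nt_m(W)\,Tw_m-F\Bigr\|\le Cr .
\]
We take the one of least Euclidean norm, which is a measurable choice. By (c), the
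function $U(W)=\frac1n\sum_mt_m(W)u_m^-$ satisfies $q_\Sigma(U(W))\le4\lambda^2$.
Lemma~\ref{lem:cover} and the pigeonhole principle provide a set $G'\subseteq G$
of probability at least $e^{-CN}$ such that $U(G')$ has diameter at most $Cr$.

Now let $w_1,\dots,w_l$ be the rows of $W_{i+1}$. With probability at least
$e^{-CN}$, both $W=(w_1,\dots,w_n)$ and $W'=(-w_{n+1},\dots,-w_{2n})$ belong to
$G'$. In this case
\[
\frac1n\sum_{m=1}^n\bigl(t_m(W)\sigma(Tw_m)-t_m(W')\sigma(Tw_{n+m})\bigr)
=\frac1n\sum_{m=1}^nt_m(W)\,Tw_m+U(W)-U(W'),
\]
which is within $Cr$ of $F$. By \eqref{eq:rec}, the left-hand side equals
$v\cdot h_{i+1}$ with $\|v\|_\infty\le3\lambda/\sqrt l$. If $l$ is odd, we also
require $[\sigma(Tw_l)]\le C$, which has probability at least $1/2$. Then (a) for
$W$ and $W'$, (b) for $W$, and \eqref{eq:subadd} show that $h_{i+1}$ is
$C$-regular.
\end{proof}

\section{Upper bounds for the optimization error}\label{sec:upper}

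In this section we bound from below the probability that one initialization
approximates $f$. Lemma~\ref{lem:tail} shows that the final layers can rescale the
output of a single neuron by $1/\lambda$ at a price proportional to $\lambda$.
Proposition~\ref{prop:deep} combines this with Section~\ref{sec:rep}, and
Proposition~\ref{prop:shallow} treats one hidden layer.

\subsection{Rescaling the output of one neuron}

\begin{lemma}\label{lem:tail}
Let $1\le j<H$ and $\lambda\ge1$. For $y\ge0$ let $\psi(y)$ be the unclipped output
which the layers $j+2,\dots,H+1$ of $\Theta$ produce from the activation
$(\lambda y,0,\dots,0)\in\R^{l_{j+1}}$. Then
\[
\P\bigl(\sup\nolimits_{y\in[0,2]}|\psi(y)-y|\le4\delta\bigr)
\ge\delta^3\lambda^{-1}e^{-C\Lambda}
\]
holds with $\Lambda=\sum_{i=j+1}^Hl_i$. If $l_1=\dots=l_H=\ell$, it also holds with
$\Lambda=\ell+H\ln(2\ell)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
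Suppose that only the first neuron of a layer is nonzero. A neuron of the next
layer then vanishes if its bias and its first weight are negative, which has
probability $1/4$. We say that it is switched off. Let $\omega_i$ and $\beta_i$ be
the first weight and the bias of the first neuron of layer $i$.

For the first claim, switch off all but the first neuron in the layers
$j+2,\dots,H$. Require $\omega_i\in[1,2]$ for $i>j+2$ and
$\lambda\prod_{i=j+2}^{H+1}\omega_i\in[1,1+\delta]$. Define $o_{j+1}=0$ and
$o_i=\omega_io_{i-1}+\beta_i$, and require $o_i\in[0,1]$ for $i\le H$ and
$o_{H+1}\in[0,\delta]$. Expose first the $\omega_i$ with $i>j+2$, then
$\omega_{j+2}$, and then the $\beta_i$ in increasing order. Each requirement
confines one new parameter to a subinterval of $[-2,2]$, and the total probability
is at least $\delta^2\lambda^{-1}e^{-C\Lambda}$. On this event
$\psi(y)=\lambda(\prod_i\omega_i)y+o_{H+1}$, as desired.

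For the second claim let $k=H-j-2$. By the first claim we may assume $k\ge4$ and
$\ell\ge C$. We switch off neurons only in layer $j+2$, all except the first. Its
activation, augmented by the constant $1$, is then $J_0(t,1)$, where
$t=\sigma(\omega_{j+2}\lambda y+\beta_{j+2})$ and $J_0(t,t')=(t,0,\dots,0,t')$.
Given an injective linear map $J_i\colon\R^2\to\R^{\ell+1}$ with $i<k$, let
$p_i=J_i(0,1)$, let $w_1,\dots,w_\ell$ be the rows of $W_{j+3+i}$, and put
\[
J_{i+1}=A_iJ_i,\qquad
A_iz=\bigl((\one_{\{w_m\cdot p_i>0\}}\,w_m\cdot z)_{m\le\ell},\,z_{\ell+1}\bigr).
\]
With conditional probability at least $1/2$, all $z$ in the range of $J_i$ satisfy
\begin{equation}\label{eq:layer}
\frac\ell4|z|^2\le\sum_{m\colon w_m\cdot p_i>0}(w_m\cdot z)^2
\le\sum_m(w_m\cdot z)^2\le\frac{c^2\ell}2|z|^2,
\qquad\text{and}\qquad\min_m|w_m\cdot p_i|\ge\frac{|p_i|}{8\ell}.
\end{equation}
Indeed, by symmetry the two quadratic forms have means $c^2\ell|z|^2/6$ and
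$c^2\ell|z|^2/3$. Chebyshev's inequality for the entries of their $2\times2$
matrices gives the first part with probability at least $3/4$. By (F1) the second
part fails with probability at most $1/4$.

Assume \eqref{eq:layer} for all $i<k$. The singular values of $J_i$ then lie
between $(\sqrt\ell/2)^i$ and $(c\sqrt\ell)^i$, so that
$|w_m\cdot J_i(1,0)|\le c\sqrt\ell\,(2c)^i|p_i|$. Hence no input of a neuron in
these $k$ layers changes sign for $0\le t\le t_0=(2c)^{-k}\ell^{-3/2}/8$. For such
$t$ the output is $\kappa t+o$, where $(\kappa,o)=W_{H+1}J_k$.

By (F2), the pair $(\kappa,o)$ has conditional density at least
$(c\sqrt\ell)^{-2k}/C$ on the centered disc of radius $\rho=(\sqrt\ell/2)^k/C$.
Since $(k-3)/2\ge k/8$ and $\ell\ge C$, we have $\rho t_0\ge20$. Require
$(\kappa,o)\in[\rho/4,\rho/2]\times[0,\delta]$. As $(\kappa,o)$ does not depend on
layer $j+2$, we may then require $\kappa\lambda\omega_{j+2}\in[1,1+\delta]$ and
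$\kappa\beta_{j+2}\in[0,\delta]$. For $y\in[0,2]$ this gives
$t\le5/\kappa\le t_0$ and $|\psi(y)-y|\le4\delta$. All requirements together have
probability at least $4^{-\ell}\ell^{-Ck}\delta^3/\lambda$.
\end{proof}

\subsection{Deep networks}

\begin{prop}\label{prop:deep}
For every $j\ge2$ there is $C_j\ge1$, depending only on $d$, $c$, and $j$, such
that the following holds. If $H>j$ and $\min\{l_1,\dots,l_j\}\ge C_jN$, and if
$\Lambda$ is as in Lemma~\ref{lem:tail}, then
\[
\P(\|\cN-f\|\le C_j\delta)\ge B_j^{-1}\exp\bigl(-C_j(N+\Lambda)\bigr).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
In this proof constants may depend on $j$. Apply Proposition~\ref{prop:first} once
and Proposition~\ref{prop:next} $j-1$ times. With probability at least $e^{-CN}$,
the map $h_j$ is $C$-good and has a witness $v$ with
$\|v\|_\infty^2\le CN/l_j\le c^2/9$. Condition on such values of the first $j$
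layers.

By Lemmas~\ref{lem:logdet} and \ref{lem:ball}, the first row $w$ of $W_{j+1}$
satisfies $\|w\cdot h_j-F\|\le Cr$ with probability at least $e^{-CN}$. By
Lemma~\ref{lem:neuron}(iii), all other neurons of this layer vanish on $D$ with
probability at least $C^{-l_{j+1}}$, independently of $w$. In this case
$a_{j+1}=(\lambda y,0,\dots,0)$, where
\[
\lambda=B_j\sqrt\delta\in[1,B_j]\qquad\text{and}\qquad
y=\delta^{-1/2}\sigma(w\cdot h_j).
\]
Since $f\ge0$, we have $\|y-f\|\le C\delta$.

Finally, impose the independent event of Lemma~\ref{lem:tail}. Where $y\le2$ we
get $|\cN-f|\le|y-f|+4\delta$. Where $y>2$ we have $|\cN-f|\le1\le|y-f|$. Hence
$\|\cN-f\|\le C\delta$, and multiplying the probabilities gives the claim.
\end{proof}

\subsection{One hidden layer in dimension one}

\begin{prop}\label{prop:shallow}
Let $d=H=1$, $l_1=\ell$, and let $k\ge2$ be an integer with $12k\le\ell$ and
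$k\le2N$. Then $\P\bigl(\|\cN-f\|\le C(k^{-1}+\sqrt\ell\,r)\bigr)\ge e^{-CN}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
Extend $f$ to a $c$-Lipschitz function on $[-1,1]$ which vanishes on $[-1,-1/2]$.
Divide $[-1,1]$ into $2k$ intervals of equal length. A neuron has its weight in
$[1,2]$ and its kink in a given interval with probability at least $1/(4c^2k)$. So
with probability at least
\[
(12k)!\,(6!)^{-2k}(4c^2k)^{-12k}\ge e^{-Ck},
\]
each interval receives six such neurons from among the first $12k$.

Condition on such a layer and form six groups with one neuron per interval. For
each group, take the piecewise linear interpolant of $f$ at its kinks, continued
constantly on both sides. It is within $C/k$ of $f$ and vanishes to the left of the
first kink. It is therefore a combination of the neurons of the group, with
coefficients bounded by $2c$. The average of the six interpolants equals
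$\sqrt\ell\,v\cdot h_1$ with $\|v\|_\infty\le c/3$ and $|v|^2\le Ck\le CN$. Since
$\cZ=\sqrt\ell\,W_2h_1$, the claim follows from \eqref{eq:firstreg} and
Lemmas~\ref{lem:logdet} and \ref{lem:ball}.
\end{proof}

\section{Lower bounds for the optimization error}\label{sec:lower}

An initialization has three reasons to fail. Its output is too rough
(Lemma~\ref{lem:rough}), its output is too large (Lemma~\ref{lem:large}), and there
are many possible targets. Proposition~\ref{prop:lower} shows that the three costs
multiply. Only the third argument, a packing of $\cF$, is classical. In this
section $m=\min\{l_1,\dots,l_H\}$, $B=B_H$, and $L^1$ refers to Lebesgue measure
on $D$.

\subsection{The roughness of the output}

For $k\in4\N$, a \emph{$k$-grid} consists of the points $x_t=((t+\zeta)/(3k),z)$,
$0\le t<3k$, for some $\zeta\in[0,1]$ and $z\in[0,1]^{d-1}$. A set $G\subseteq D$
\emph{fills} the grid if it misses at most $k/4$ of these points. If $(\zeta,z)$ is
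chosen uniformly, then $G$ misses $3k\vol(D\setminus G)$ points on average. By
Markov's inequality and Fubini's theorem, every jointly measurable random set $G$
satisfies
\begin{equation}\label{eq:grid}
\P\bigl(\vol(D\setminus G)\le\tfrac1{24}\bigr)
\le2\sup_{k\text{-grids}}\P(G\text{ fills the grid}).
\end{equation}

\begin{lemma}\label{lem:rough}
There is $C_0\ge2$, depending only on $d$ and $c$, such that the following holds.
Let $k\in4\N$ with $m\ge C_0k$, and fix a $k$-grid. Then there is an event $\cB$,
determined by the hidden layers, such that $\P(\cB)\le He^{-m/C_0}$ and such that
all $f\colon D\to\R$ and $\eta>0$ satisfy
\[
\P\bigl(\cB^c\text{ occurs and }\{|\cZ-f|\le\eta\}\text{ fills the grid}\bigr)
\le\bigl(C_0^H\eta k^{3/2}/B\bigr)^{k/4}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
For $0\le j<k$ let $\phi_j(g)=g(x_{3j})-2g(x_{3j+1})+g(x_{3j+2})$, and write
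$\phi_\alpha=\sum_j\alpha_j\phi_j$. We claim that, outside an event $\cB$ as in the
statement, there is a set $I$ of at least $k/2$ indices, determined by the first
layer, such that
\begin{equation}\label{eq:sing}
|\phi_\alpha(a_i)|\ge C^{-i}B_ik^{-3/2}|\alpha|
\qquad(\alpha\in\R^I,\ 1\le i\le H).
\end{equation}

Say that a neuron of the first layer has type $j$ if its first weight lies in
$[1/2,1]$, its other $d-1$ weights have $1$-norm at most $1$, and its kink on the
line of the grid is within $1/(6k)$ of $x_{3j+1}$. This has probability at least
$\kappa/k$, where $\kappa>0$ depends only on $d$ and $c$. A neuron $u$ of type $j$
satisfies $\phi_j(u)\ge1/(12k)$. By Chernoff's bound, except with probability
$2^ke^{-\kappa l_1/16}\le e^{-m/C}$, every set of $k/2$ types contains at least
$\kappa l_1/4$ neurons. Then the set $I$ of types with at least $\kappa l_1/(2k)$
neurons has at least $k/2$ elements. Every neuron has at most one kink on the line,
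so the vectors $\phi_j(a_1)$ have disjoint supports. This proves \eqref{eq:sing}
for $i=1$.

Now condition on the first $i$ layers. Let $w$ be a uniform vector and
$u^\pm=\sigma(\pm w\cdot(a_i,1))$. Then
$\phi_\alpha(u^+)-\phi_\alpha(u^-)=w\cdot(\phi_\alpha(a_i),0)$. So (F1) and symmetry
give
\[
\P\bigl(|\phi_\alpha(u^+)|\ge|\phi_\alpha(a_i)|/8\bigr)\ge1/4 .
\]
This event says that $(\phi_j(u^+))_{j\in I}$ lies in a union of two halfspaces of
$\R^I$, and such unions have VC dimension at most $Ck$. By the
Vapnik--Chervonenkis inequality \cite{VC}, the frequencies of all these sets in
$l_{i+1}\ge Ck$ independent trials are within $1/8$ of their probabilities, except
with probability $e^{-l_{i+1}/C}$. In that case
$|\phi_\alpha(a_{i+1})|\ge\sqrt{l_{i+1}/8}\,|\phi_\alpha(a_i)|/8$ for all
$\alpha\in\R^I$. This proves the claim.

Finally, condition on hidden layers outside $\cB$, and let $s=C^{-H}Bk^{-3/2}$ be
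the constant in \eqref{eq:sing} for $i=H$. If $\{|\cZ-f|\le\eta\}$ fills the grid,
then there is $I'\subseteq I$ with $k/4$ elements such that
$|\phi_j(\cZ)-\phi_j(f)|\le4\eta$ for $j\in I'$. The vector
$(\phi_j(\cZ))_{j\in I'}$ is the image of $W_{H+1}$ under a surjective linear map
whose singular values are at least $s$. By (F1) its density is at most $s^{-k/4}$.
A union bound over $I'$ gives the probability bound
$2^k(8\eta/s)^{k/4}=(128\eta/s)^{k/4}$.
\end{proof}

\begin{cor}\label{cor:rough}
Let $k\in4\N$, $m\ge C_0k$, $\eta\in(0,1/4)$, and let $f\colon D\to[1/4,3/4]$ be
measurable. Then
\[
\P\bigl(\|\cN-f\|_{L^1}\le\eta/24\bigr)
\le2He^{-m/C_0}+2\bigl(C_0^H\eta k^{3/2}/B\bigr)^{k/4}.
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
The sets $\{|\cN-f|\le\eta\}$ and $\{|\cZ-f|\le\eta\}$ coincide. On the event in
question their complement has volume at most $1/24$. Now combine \eqref{eq:grid}
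with Lemma~\ref{lem:rough}.
\end{proof}

\subsection{The size of the output}

\begin{lemma}\label{lem:large}
Let $B\ge e^2$, $x\in D$, and let $\cA_x$ be the event that $\cZ(x)\in[0,1]$ and
$a_i(x)\ne0$ for all $1\le i\le H$. Every event $\cB$ determined by the hidden
layers satisfies
\[
\P(\cA_x\cap\cB)\le\frac{(C\ln B)^H}{B}\bigl(\P(\cB)+e^{-m/C}\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $\xi_i=|a_i(x)|/(\sqrt{l_i}\,|(a_{i-1}(x),1)|)$, so that
$|a_H(x)|\ge B\prod_i\xi_i$. Condition on the layers before layer $i$ and write
$n=l_i$. By (F1), $n\xi_i^2$ is a sum of $n$ independent copies of $\sigma(V)^2$,
where $V$ is symmetric with density at most $1$. For $0<\eta\le1/16$ and $t=4\eta$
we obtain
\[
\P(0<\xi_i\le\eta)
\le e^{n/16}\,\E\bigl(e^{-n\xi_i^2/t^2}\one_{\{\xi_i>0\}}\bigr)
\le e^{n/16}\bigl((\tfrac12+t)^n-2^{-n}\bigr)
\le e^{n/16}nt(\tfrac34)^{n-1}.
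\]
This is at most $C\eta e^{-m/C}$. Let $\vartheta=1-1/\ln B\in[1/2,1)$. Summation
over dyadic ranges of $\xi_i$ gives the conditional bounds
\[
\E\bigl(\xi_i^{-\vartheta}\one_{\{0<\xi_i\le1/16\}}\bigr)\le Ce^{-m/C}\ln B
\qquad\text{and}\qquad
\E\bigl(\xi_i^{-\vartheta}\one_{\{\xi_i>0\}}\bigr)\le C\ln B .
\]
Given hidden layers with all $\xi_i>0$, (F1) bounds the probability of
$\cZ(x)\in[0,1]$ by
\[
\min\{1,|a_H(x)|^{-1}\}\le|a_H(x)|^{-\vartheta}
\le eB^{-1}\prod\nolimits_i\xi_i^{-\vartheta}.
\]
The part of $\cB$ on which all $\xi_i$ exceed $1/16$ therefore contributes at most
$eB^{-1}16^H\P(\cB)$. By successive conditioning, the rest contributes at most
$eB^{-1}H(C\ln B)^He^{-m/C}$.
\end{proof}

\subsection{Hard target functions}

Let $f_0(x)=\frac14+\frac12x^{(1)}$, where $x^{(1)}$ is the first coordinate of $x$.

\begin{lemma}\label{lem:pack}
For $\eps\le1/C$ there are at least $\exp(\eps^{-d}/C)$ functions $f\in\cF$ with
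$\sup_D|f-f_0|\le C\eps$ whose pairwise $L^1$-distances exceed $4\eps$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Divide $D$ into $n^d$ congruent cubes $Q$, where $n\ge8$, and let $b_Q(x)$ be the
distance from $x$ to $\R^d\setminus Q$ in the maximum norm. For
$\omega\in\{0,1\}^{n^d}$ the function $f_0+\sum_Q\omega_Qb_Q$ belongs to $\cF$ and
is within $1/(2n)$ of $f_0$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy}
provides $2^{n^d/8}$ vectors $\omega$ with pairwise Hamming distances at least
$n^d/8$. The corresponding functions have $L^1$-distances at least $1/(C_1n)$ for a
constant $C_1$. Take $n=\lfloor1/(5C_1\eps)\rfloor$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $H\ge3$. There is $C$, depending only on $d$, $c$, and $H$, such that for
$B\ge e^2$ and $\eps\le1/C$ some $f\in\cF$ satisfies
\[
\P\bigl(\|\cN-f\|_{L^1}\le2\eps\bigr)
\le\frac{C(\ln B)^H}{B}\exp\Bigl(-\frac{\eps^{-d}+m}{C}\Bigr).
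\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\eta=\min\{1/(192H),C_0^{-H}/e\}$ and $\cA=\{\|\cN-f_0\|_{L^1}\le\eta/48\}$.
Let $G$ be the set of all $x\in D$ with $|\cZ(x)-f_0(x)|\le\eta$ and $a_i(x)\ne0$
for all $1\le i\le H$. The function $\cZ$ is constant on each set $\{a_i=0\}$, so
this set meets $\{|\cZ-f_0|\le\eta\}$ in volume at most $4\eta$. On $\cA$ we thus
have $\vol(D\setminus G)\le\frac1{48}+4H\eta\le\frac1{24}$.

Suppose first that $m\ge4C_0$, and let $k=4\lfloor m/(4C_0)\rfloor$. Since $H\ge3$,
we have $B\ge k^{3/2}$. Fix a $k$-grid and take $\cB$ from Lemma~\ref{lem:rough}.
If $G$ fills the grid, then $\cA_{x_t}$ occurs for some $t$. Hence
Lemmas~\ref{lem:rough} and \ref{lem:large} give
\[
\P(G\text{ fills the grid})
\le\frac{k^{3/2}e^{-k/4}}{B}+\sum_{t<3k}\P(\cA_{x_t}\cap\cB)
\le\frac{C(\ln B)^H}{B}\,e^{-m/C}.
\]
If $m<4C_0$, the last bound follows with $k=4$ from Lemma~\ref{lem:large} alone,
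applied to the sure event. By \eqref{eq:grid} we conclude that
$\P(\cA)\le C(\ln B)^HB^{-1}e^{-m/C}$.

For the functions $f$ of Lemma~\ref{lem:pack}, the events
$\{\|\cN-f\|_{L^1}\le2\eps\}$ are disjoint, and for $\eps\le1/C$ they are contained
in $\cA$. One of them therefore has probability at most
$\exp(-\eps^{-d}/C)\,\P(\cA)$.
\end{proof}

\section{Overall error analysis}\label{sec:overall}

In Subsection~\ref{sub:proofs} we pass from one initialization to many and prove
the two theorems of the introduction. In Subsection~\ref{sub:train} we insert the
result into the usual error decomposition.

\subsection{The required number of initializations}\label{sub:proofs}

\begin{lemma}\label{lem:convert}
Let $\eps\in(0,1)$ and $p>0$.
\begin{enumerate}[(i)]
\item If $\P(\|\cN-f\|_{L^2(\mu)}\le\eps/2)\ge p$ for all $f\in\cF$ and all
absolutely continuous $\mu$, then
$\cK(\bfl,\eps)\le\lceil p^{-1}\ln(2/\eps^2)\rceil$.
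\item If $\P(\|\cN-f\|_{L^1}\le2\eps)\le p$ for some $f\in\cF$, then
$\E\min_{k\le K}\|\cN_{\Theta_k}-f\|_{L^1}>\eps$ for all $K<1/(2p)$. In particular,
$\cK(\bfl,\eps)\ge1/(2p)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
In (i), the expectation in Definition~\ref{def:K} is at most $\eps^2/4+e^{-pK}$ for
absolutely continuous $\mu$. For a fixed architecture the functions
$(\cN_\theta-f)^2$ have a common Lipschitz constant. So this expectation is weakly
continuous in $\mu$, and the bound extends to all $\mu$. In (ii), a union bound
shows that all $K$ errors exceed $2\eps$ with probability greater than $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here constants may depend on $H$. Let $C_*=\max\{C_2,\dots,C_{H-1}\}$ with the
constants of Proposition~\ref{prop:deep}, and let $\delta$ be the largest power of
$2$ with $C_*\delta\le\eps/2$. Then $N\le C\eps^{-d}$, so the hypothesis ensures
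$l_2\ge C_*N$. Let $j$ be the largest index in $\{2,\dots,H-1\}$ with
$l_j\ge C_*N$. The widths are nonincreasing, so $l_1,\dots,l_j\ge C_*N$, and
$\sum_{i=j+1}^Hl_i\le HC_*N+l_H$. Proposition~\ref{prop:deep},
Lemma~\ref{lem:convert}(i), and $B_j\le B_H$ give the upper bound.

For the lower bound, note that $m=l_H$ and $2\le\ln B_H\le H\ln l_1$. It follows
from Proposition~\ref{prop:lower} and Lemma~\ref{lem:convert}(ii), because for small
$\eps$ constant factors can be absorbed into $\exp(\eps^{-d}/C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
For the upper bound in (i), use Proposition~\ref{prop:deep} with $j=2$,
$\Lambda=\ell+H\ln(2\ell)\le3\ell$, and the largest power $\delta$ of $2$ with
$C_2\delta\le\eps/2$. Then apply Lemma~\ref{lem:convert}(i). For the lower bound let
$k=4\lfloor\ell/(4C_0)\rfloor$. If $\ell\ge C_0^2$, then
$C_0^Hk^{3/2}/B_H\le C_0^H\ell^{-(H-3)/2}\le C_0^3$. So Corollary~\ref{cor:rough}
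with $f=1/2$ and $\eta=C_0^{-3}/e$ gives, for $\eps\le\eta/48$ and $\ell\ge C$,
\[
\P(\|\cN-f\|_{L^1}\le2\eps)\le2\ell e^{-\ell/C_0}+2e^{-k/4}\le e^{-\ell/C}.
\]
Now apply Lemma~\ref{lem:convert}(ii).

For the upper bound in (ii), let $\eps'=\eps/C'$ with a large constant $C'$. Let
$k=\lceil1/\eps'\rceil$, and let $\delta$ be the largest power of $2$ with
$\sqrt\ell\,\delta^{3/2}\le\eps'$. The hypothesis ensures $12k\le\ell$ and
$1/\eps'\le N\le C\ell^{1/3}\eps^{-2/3}$. So Proposition~\ref{prop:shallow} and
Lemma~\ref{lem:convert}(i) apply. For the lower bound let $\eta=48\eps$, and let $k$
be the largest multiple of $4$ with $C_0\eta k^{3/2}\le\sqrt\ell/e$. The hypotheses
ensure $\ell^{1/3}\eps^{-2/3}/C\le k\le\ell/C_0$. Corollary~\ref{cor:rough} with
$f=1/2$ gives $\P(\|\cN-f\|_{L^1}\le2\eps)\le4e^{-k/4}$, and
Lemma~\ref{lem:convert}(ii) applies again.
\end{proof}

The same estimates settle the pyramidal architecture of
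\cite[Proposition 4.8]{JR} at the accuracy for which it was designed. There
$l_1=\lceil A\rceil$, $l_i=3\lceil A/(2^id)\rceil$ for $i\ge2$, and
$H=\lceil\log_2(A/(2d))\rceil+1$, so the network has $O(A)$ neurons.
Proposition~\ref{prop:deep} with $j=2$ and Lemmas~\ref{lem:pack} and
\ref{lem:convert} show that $\ln\cK(\bfl,CA^{-1/d})$ has the exact order $A$ as
$A\to\infty$.

\subsection{Training via random initializations}\label{sub:train}

\begin{cor}\label{cor:overall}
Let $K\ge\cK(\bfl,\eps)$, and let $(X_j,Y_j)$, $1\le j\le M$, be i.i.d.\ random
variables in $D\times[0,1]$ with $\E(Y_1|X_1)=f(X_1)$ for some $f\in\cF$. Let $\mu$
be the law of $X_1$, and let $\cR(\theta)=\frac1M\sum_j|\cN_\theta(X_j)-Y_j|^2$. Let
$\hat\Theta$ be a random point of the parameter cube with
$\cR(\hat\Theta)\le\min_{k\le K}\cR(\Theta_k)$. Then
\begin{equation}\label{eq:ov1}
\E\|\cN_{\hat\Theta}-f\|_{L^2(\mu)}^2
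\le\eps^2+2\,\E\sup\nolimits_\theta|\cR(\theta)-\E\cR(\theta)| .
\end{equation}
If moreover $\hat\Theta\in\{\Theta_1,\dots,\Theta_K\}$ and the samples are
independent of the initializations, then
\begin{equation}\label{eq:ov2}
\E\|\cN_{\hat\Theta}-f\|_{L^2(\mu)}^2\le2\eps^2+\frac{C\ln(2K)}{M}.
\end{equation}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:overall}]
The difference $\E\cR(\theta)-\|\cN_\theta-f\|^2_{L^2(\mu)}$ does not depend on
$\theta$. Comparing $\hat\Theta$ with the initialization closest to $f$ therefore
gives \eqref{eq:ov1}. By \cite[Theorem 7.1]{GKKW}, the least squares choice among
$K$ fixed $[0,1]$-valued functions has expected squared error at most twice the
smallest squared error plus $C\ln(2K)/M$. Applying this conditionally on
$\Theta_1,\dots,\Theta_K$ gives \eqref{eq:ov2}.
\end{proof}

The network selected in \cite[Theorem 1.1]{JR} satisfies the hypothesis on
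$\hat\Theta$, for every learning rate and every number of steps. The supremum in
\eqref{eq:ov1} is the generalization error estimated in \cite[Corollary 5.8]{JR}.
Thus the approximation and optimization terms can together be replaced by $\eps$ as
soon as $K$ reaches the upper bound in \eqref{eq:main}. If $K$ is below the lower
bound and the learning rate is zero, then by Lemma~\ref{lem:convert}(ii) the
expected $L^1$-error exceeds $\eps$ for some target, whatever the sample size.

Finally, take $\eps=M^{-1/(d+2)}$ and $K=\cK(\bfl,\eps)$ in \eqref{eq:ov2}. Every
architecture in Theorem~\ref{thm:main} with $l_H+\ln l_1=O(M^{d/(d+2)})$ then
attains the squared error $O(M^{-2/(d+2)})$. This is the minimax rate of Lipschitz
regression \cite{Stone}, without a logarithmic factor.

\end{document}
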